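# Algorithms (x, σ, η): a short proof of almost sure linear convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auger, Jebalia and Teytaud proved that their evolution strategy with low-dispersion mutations almost surely converges linearly to the global minimum, using a bounded number of mutation points. We give a short, self-contained proof, based on two observations:

- a random individual that enters the population once the mutation set is fine enough stays forever with probability bounded below, so the expected number of such entries is finite;
- when the entries have stopped, the geometric decay of the step-sizes turns convergence into linear convergence.

We obtain the linear rate for every individual of the population, and not only for the best one.

## 1 Introduction

Elitist random search converges to the global minimum under weak conditions [5, 6], but linear rates are harder to establish. For evolution strategies with adaptive step-size, they are known for instance on the sphere function [2], on classes of scaling-invariant functions [7], and, with high probability, near a nondegenerate local minimum [4]. Another approach is to let a fast local operator compete, through selection, with individuals drawn at random. It is followed in [3] with a surrogate model, and by Auger, Jebalia and Teytaud [1] with low-dispersion points in a shrinking ball. Theorem 1 of [1] gives almost sure global linear convergence, without convexity or differentiability.

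The only earlier proof of that theorem known to us is the original one. It divides individuals into "satisfactory" ones and the others. It shows by two nested contradictions that satisfactory individuals keep appearing, and it estimates interruption probabilities along a random subsequence of generations.

In this paper we replace these arguments by one computation of an expectation. It shows directly that only finitely many random individuals are ever selected, and the rate then follows from the triangle inequality. We keep several elementary ingredients of [1]. They are proved again here and credited in Section 4.

Section 2 recalls the algorithm, Section 3 contains the assumptions and the whole proof, and Section 4 compares the two proofs. An appendix, on which the proof does not depend, concerns the meaning of one assumption.

## 2 Definitions and properties

The setting is that of [1].

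### 2.1 General definitions

We minimize a measurable function $f:X\to\mathbb R$, where $X\subset\mathbb R^{dim}$ contains every point that the algorithm evaluates. The minimum $f^*$ is attained. Subtracting a constant, **we take $f^*=0$**. We write $\mathrm{opt}=f^{-1}(0)$, and $d(x)$ for the Euclidean distance from $x$ to $\mathrm{opt}$.

An *individual* is a triple $(x,\sigma,\eta)$ made of a position, a step-size $\sigma>0$ and a contraction factor. Its *fitness* is $f(x)$. A *population* is a finite list of individuals.

### 2.2 Exploitation operator "descent"

Given a set $B$ of $N$ points of the closed unit ball, put
$$descent(x,\sigma,\eta)=(x+\sigma b_\star,\ \eta\sigma,\ \eta),$$
where $b_\star$ minimizes $f(x+\sigma b)$ over $b\in B$. The *dispersion* of $B$ is
$$\Delta(B)=\sup_{\|u\|\le1}\ \min_{b\in B}\|u-b\|.$$

### 2.3 Algorithm

Start from a set $B$ and a population $P_0$ of size $\mu$. Generation $n=0,1,\dots$ has four steps.

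1. **Descent step:** apply $descent$ to each member of $P_n$. We call the $\mu$ results the *residents*.
2. **Random sampling step:** draw $g_n$ new individuals, which we call the *newcomers*.
3. **Selection step:** form $P_{n+1}$ from the $\mu$ best among residents and newcomers.
4. **Refinement step:** if a resident was removed, replace $N$ by $N+1$ and choose a new set $B$.

**Local descent:** a member of $P_0$, or a selected newcomer, starts a *local descent*, formed by its successive images under step 1. The local descent is *interrupted* when one of these images is removed at step 3.

We denote by $\Delta_n$ the dispersion of the set used at generation $n$, and by $w_n$ the worst (largest) fitness in $P_n$.

## 3 Results

### 3.1 Assumptions

Fix $s>0$, and let $V=\{x\in X: f(x)<s\}$ and $D=\operatorname{diam}V$. The set $V$ is assumed to be a neighborhood of $\mathrm{opt}$, in the sense that the distance $r$ from $\mathrm{opt}$ to $X\setminus V$ is positive ($r=\infty$ if $V=X$). The following hypotheses are numbered as in [1].

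**Assumption A.**

1. *Every set $B$ contains $0$. Its dispersion does not increase with $N$, and tends to $0$ if $N\to\infty$.*
2. *Every individual has $0<\eta<1$.*
3. *We have $1\le g_n\le G$ for a constant $G$. Newcomers are i.i.d., with independent components $x,\sigma,\eta$. Their density lies between two positive constants on $V\times\,]0,2D[\,\times\,]0,1[$.*
4. *Selection keeps $\mu$ individuals of smallest fitness, without looking at $\sigma$ or $\eta$.*
5. *There are $\beta>0$ and $0<\alpha'\le\alpha$ with $\alpha' d(x)^\beta\le f(x)\le\alpha\, d(x)^\beta$ on $V$.*
6. *There are $C,K,K'>0$ such that a newcomer satisfies $K\epsilon^C\le \mathbb P(f(x)\le\epsilon)\le K'\epsilon^C$ for all small enough $\epsilon>0$.*

**Comments:** By A.3 and A.6, $V$ has positive volume, and the lower bound on the density then forces $0<D<\infty$.

The condition $r>0$ is the sense in which [1] uses the word "neighborhood" (see point 5 in the proof of its Lemma 3). It agrees with the topological sense whenever $\mathrm{opt}$ is closed, for example finite, since $\mathrm{opt}$ is then compact. The appendix shows that the theorem is false in general if $V$ is merely an open set containing $\mathrm{opt}$.

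We draw in advance an i.i.d. array $(x_{n,j},\sigma_{n,j},\eta_{n,j})$, with $n\ge0$ and $1\le j\le G$. Generation $n$ reveals and uses the entries with $j\le g_n$. The other choices ($P_0$, $B$, $g_n$, ties) may be random and depend on the past, but not on unrevealed entries.

### 3.2 Preliminary results

Since $0\in B$, a descent step never increases fitness. Since selection keeps as many individuals as there are residents, we also have:

**(S)** *At each generation, a resident is removed if and only if a newcomer is selected. The fitness of a selected newcomer is at most that of any removed resident, hence at most $w_n$.*

Put $\kappa=\max\{(\alpha/\alpha')^{1/\beta},\,D/r\}$.

**Lemma 1 (One descent step).** *Suppose that $x\in V$, $d(x)\le\sigma$ and $\kappa\Delta(B)\le\eta$. Then the position $x'$ of $descent(x,\sigma,\eta)$ satisfies $x'\in V$ and $d(x')\le\eta\sigma$.*

PROOF: The closed ball of center $x$ and radius $\sigma$ meets the closure of $\mathrm{opt}$. So some point $y=x+\sigma b$, with $b\in B$, has $d(y)\le\sigma\Delta(B)$. Also $f(x')\le f(x)$, so $x'\in V$.

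If $y\in V$, then $\alpha'd(x')^\beta\le f(x')\le f(y)\le\alpha\,d(y)^\beta$. If $y\notin V$, then $d(y)\ge r$, while $d(x')\le D$. In both cases $d(x')\le\kappa\,d(y)\le\eta\sigma$. □

**Lemma 2 (Convergence without a rate).** *Almost surely, $w_n\to0$.*

PROOF: Fix $\epsilon>0$, and count the members of $P_n$ with fitness at most $\epsilon$. This count never decreases. Unless it already equals $\mu$, it increases whenever $f(x_{n,1})\le\epsilon$. By A.6 and independence, this almost surely happens infinitely often, so eventually $w_n\le\epsilon$. Apply this to $\epsilon=1,\frac12,\frac13,\dots$ □

### 3.3 Almost sure convergence with order one

The idea is as follows. By Lemma 1, a selected newcomer with a large $\sigma$ and a small $\eta$ improves so quickly that, with probability at least $1/2$, no later newcomer ever catches up with it. Selection does not see $\sigma$ and $\eta$, so on average a fixed proportion of the selected newcomers stay forever. But there is room for only $\mu$ of them.

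**Theorem 1.** *Under the assumptions of Section 3.1, almost surely, $N$ is bounded and there exist $A>0$ and $\theta\in\,]0,1[$ such that, for all $n$,*
$$\min_{(x,\sigma,\eta)\in P_n}\big(f(x)-f^*\big)\ \le\ w_n\ \le\ A\,\theta^n .$$

As in [1], the constants depend on the run.

PROOF:

**Step 1: almost surely, only finitely many newcomers are selected.**

For $\delta\in\,]0,1[$ and $k\ge1$, put $\epsilon_k=\alpha(2D\delta^k)^\beta$. By A.6, we can fix $\delta$ so small that
$$G\sum_{k\ge1}\mathbb P\big(f(x_{0,1})\le\epsilon_k\big)\ \le\ GK'\alpha^C(2D)^{\beta C}\,\frac{\delta^{\beta C}}{1-\delta^{\beta C}}\ \le\ \frac12. \tag{1}$$
Let $R=[D,2D]\times[\delta/2,\delta]$. By A.3, a newcomer has $(\sigma,\eta)\in R$ with some probability $q>0$. For $n\ge0$ and $1\le j\le G$, define two events:

- $E_{n,j}$ (*entry*): $w_n<s$, $\kappa\Delta_n\le\delta/2$, and the $j$-th newcomer of generation $n$ exists and is selected;
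- $L_{n,j}$ (*luck*): $(\sigma_{n,j},\eta_{n,j})\in R$, and $f(x_{n+k,i})>\epsilon_k$ for all $k\ge1$ and $1\le i\le G$.

By independence of the rows of the array and the union bound (1), $\mathbb P(L_{n,j})\ge q/2$.

The event $L_{n,j}$ involves only $(\sigma_{n,j},\eta_{n,j})$ and the rows after $n$. By A.4, the event $E_{n,j}$ involves only the past, $g_n$, the *positions* in row $n$, and tie-breaking. By A.3, the two events are therefore independent.

Suppose that both occur. By (S), $x_{n,j}\in V$, so $d(x_{n,j})\le D\le\sigma_{n,j}$. By A.1, $\kappa\Delta_m\le\eta_{n,j}$ for all $m\ge n$. Hence Lemma 1 applies inductively to every step of the local descent started by this newcomer. After the descent step of generation $n+k$, its position $u_k$ satisfies
$$u_k\in V,\qquad d(u_k)\le\sigma_{n,j}\,\eta_{n,j}^k\le2D\delta^k,\qquad\text{and so}\qquad f(u_k)\le\epsilon_k .$$
It is thus strictly better than every newcomer of generation $n+k$, and by (S) it is kept. So this local descent is never interrupted.

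The population has $\mu$ places, so in any run at most $\mu$ of the events $E_{n,j}\cap L_{n,j}$ occur. Taking expectations,
$$\mu\ \ge\ \sum_{n,j}\mathbb P(E_{n,j}\cap L_{n,j})\ \ge\ \frac q2\sum_{n,j}\mathbb P(E_{n,j}). \tag{2}$$
Therefore, almost surely, only finitely many $E_{n,j}$ occur.

In a run where $w_n\to0$ and infinitely many newcomers are selected, we have $N\to\infty$ and $\Delta_n\to0$, so infinitely many $E_{n,j}$ occur. Together with Lemma 2, this completes Step 1. In particular, **$N$ is almost surely bounded**.

**Step 2: the rate.**

By Step 1 and Lemma 2, there is almost surely a generation $n_0$ from which on $w_n<s$ and no local descent is interrupted. Take a member $(u_0,\sigma,\eta)$ of $P_{n_0}$, and let $u_k\in V$ be its position in $P_{n_0+k}$. As $B$ lies in the unit ball, $\|u_{i+1}-u_i\|\le\sigma\eta^i$. For $m>k$ this gives
$$d(u_k)\le d(u_m)+\frac{\sigma\eta^k}{1-\eta}.$$
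Now $\alpha'd(u_m)^\beta\le w_{n_0+m}\to0$. Letting $m\to\infty$ and using A.5, we get
$$f(u_k)\le\alpha\Big(\frac{\sigma}{1-\eta}\Big)^{\beta}\eta^{\beta k}.$$
Let $\theta<1$ be the largest value of $\eta^\beta$ among the $\mu$ members of $P_{n_0}$. Then $w_n/\theta^n$ is bounded, which is the claim. □

## 4 Discussions - Conclusions

Several ingredients above come from [1]:

- the ball that keeps meeting $\mathrm{opt}$ (its Lemma 1);
- the geometric bound on the remaining displacement (proof of its Lemma 2);
- the convergence of the worst fitness, an elitism argument in the style of [5, 6], and the use of a union bound for interruptions (proof of its Lemma 3);
- the remark that at most $\mu$ local descents can last forever (proof of its Theorem 1).

The simplification comes from three changes.

First, we make the union bound small through the choice of $\eta$, with $\sigma$ in a fixed interval. One deterministic sequence $(\epsilon_k)$ then serves for all entries, and survival follows from an event independent of the entry.

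Second, we add probabilities over deterministic indices $(n,j)$. Survival events depend on the whole future and on each other, so deducing that infinitely many of them occur, as [1] does, is delicate. Inequality (2) needs no information on their joint law, and no random subsequence. It is analogous to the classical last-visit computation of the expected number of visits of a Markov chain to a transient state.

Third, we never have to exhibit a satisfactory individual. Once interruptions have stopped, Lemma 2 forces *all* remaining local descents to converge. The classification of individuals and the whole first step of the original proof of the theorem disappear, and the bound holds for the entire population.

The proof also uses little of A.6. The lower bound serves only through $\mathbb P(f(x)\le\epsilon)>0$. The upper bound serves only to make the sum in (1) small. With $a=\alpha(2D)^\beta$, we have
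$$\sum_{k\ge1}\mathbb P\big(f(x)\le a\delta^{\beta k}\big)\le\frac{\mathbb E\log^+(a/f(x))}{\beta\log(1/\delta)},$$
so this upper bound can be replaced by $\mathbb E\log^+(1/f(x))<\infty$.

## Appendix: the meaning of "neighborhood"

We show that $N$ can be unbounded with positive probability when Assumption A holds and $V$ is open, but $r=0$.

Take $X=\mathbb R^5$, $\mu=G=s=1$, and $N=1$ initially. Use deterministic sets $B$ satisfying A.1, and break ties by order in the list. The initial individual and the newcomers are uniform on $[-2,2]^5\times\,]0,20[\,\times\,]0,1[$.

**A function without a minimum.** For $j\ge1$, let $I_j=\,]2^{-j},2^{-j}+4^{-j}[$. Let $f_0$ be the last coordinate on the slabs $]0,1[^4\times I_j$, and $1$ elsewhere. Run the algorithm on $f_0$. Since $\mathbb P(f_0(x)\le\epsilon)$ is of order $\epsilon^2$, we have $\mathbb P(w_n>\epsilon)\le e^{-cn\epsilon^2}$ for some $c>0$. Hence $w_n\to0$ almost surely, and $\mathbb E\,w_n^5=O(n^{-5/2})$.

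A move from slab $j$ to a lower slab decreases the last coordinate by an element of $J_j=\bigcup_{l>j}(I_j-I_l)$. This set lies above $2^{-j-2}$ and has length $O(j4^{-j})$, as one sees by treating all $l>2j$ together. So $J=\bigcup_jJ_j$ satisfies $\int_Jdt/t<\infty$. For $a,b>0$ and $0<\eta<1$,
$$\int_a^{a/\eta}\sum_{k\ge0}\mathbf 1_J(\sigma\eta^kb)\,\frac{d\sigma}\sigma\ \le\ \int_J\frac{dt}t<\infty .$$
Apply this to the countably many nonzero absolute values $b$ of last coordinates of points of the sets $B$. Almost surely, every local descent for which $B$ is eventually constant changes slab only finitely often, so its fitness does not tend to $0$. As $w_n\to0$, it follows that $N\to\infty$ almost surely.

**Adding minima that the run does not find.** Let $H(z,\rho)$ be the event that, at some generation $n$, the run on $f_0$ evaluates a point within distance $\min(\rho,w_n)$ of $z$. Generation $n$ evaluates at most $n+2$ points. By dominated convergence,
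$$\int\mathbb P(H(z,\rho))\,dz\ \le\ \mathrm{const}\cdot\sum_n(n+2)\,\mathbb E\min(\rho,w_n)^5\ \longrightarrow\ 0\qquad(\rho\to0).$$
By monotonicity in $\rho$, $\mathbb P(H(z,\rho))\to0$ for almost every $z$.

Choose distinct such points $z_1,z_2,\dots$ in $Q=\,]0,1[^4\times\,]{-1},0[$, with set of accumulation points exactly $[0,1]^4\times\{0\}$. Choose radii $\rho_i\le2^{-i}$ such that the balls of center $z_i$ and radius $2\rho_i$ are disjoint and lie in $Q$, and such that $\sum_i\mathbb P(H(z_i,\rho_i))\le1/2$. Define $f(x)=\|x-z_i\|$ when $\|x-z_i\|<\rho_i$, and $f=f_0$ elsewhere.

Then $\mathrm{opt}=\{z_1,z_2,\dots\}$, the set $V$ is open, and $f(x)=d(x)$ on $V$. Assumption A holds with $\beta=1$ and $C=2$, since the balls add only $O(\epsilon^2\sum_i\rho_i^3)$ to $\mathbb P(f(x)\le\epsilon)$.

Outside $\bigcup_iH(z_i,\rho_i)$, any point evaluated at generation $n$ where $f\ne f_0$ has value greater than $w_n$ for both functions, and is discarded. The two runs then coincide. So, for $f$, we have $N\to\infty$ with probability at least $1/2$.
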